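# Exact Optimality and Stability Conditions at Degenerate Local Minimax Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Poupart and Yu gave a necessary and sufficient condition for local minimax points of unconstrained quadratic games. We give one for two much larger classes: analytic games that are concave in the maximizing variable over a polyhedron, and games that are cubic in that variable. No non-degeneracy is assumed, and the minimizing player may have arbitrary constraints. The condition also determines the rate at which the maximizing player's response shrinks, and counterexamples show that its hypotheses are needed. As an application, we extend the equivalence between local and global minimax points to constrained quadratic games. Finally, we show that a gradient iteration with constant step sizes can converge on every unconstrained quadratic game that has a minimax point, including games on which extra-gradient and optimistic gradient descent fail for all hyper-parameters.

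## 1 Introduction

Local minimax points (Jin et al., 2020) are the standard local solutions of the sequential game $\min_{x\in X}\max_{y\in Y}f(x,y)$. Zhang, Poupart and Yu (2022), cited below as ZPY, studied them in depth. Their Theorems 4.1 and 4.4 settle unconstrained quadratic games: a single matrix condition is necessary and sufficient, and the local minimax points are the stationary global ones. Their Theorem 3.4 is also exact, but requires $\partial^2_{yy}f$ to be invertible.

Later work treated constraints (Dai and Zhang, 2020), non-smooth payoffs (Jiang and Chen, 2023) and calm solutions (Ma et al., 2023; Chae et al., 2024). These papers give necessary conditions and, separately, stronger sufficient conditions. Degenerate points fall between the two, which leads to our question:

> *Beyond unconstrained quadratic games, which derivative condition is both necessary and sufficient for a local minimax point when $\partial^2_{yy}f$ is singular?*

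We divide the answer into four parts.

- **What replaces the matrix condition?** Suppose $f$ is analytic and concave in an unconstrained variable $y$. We prove that a stationary point $z^*$ is local minimax iff
$$f(z)\ge f(z^*)-o(\|\partial_yf(z)\|)\quad\text{as } z\to z^*.$$
Our main result, Theorem 2.4, also allows polyhedral $Y$, covers non-concave games that are cubic in $y$, and characterizes calmness. When there is no $x$, the cubic case is the test of Ahmadi and Zhang (2022) for local extrema of cubics.
- **How far does this condition extend?** It fails for $C^\infty$ payoffs, for curved convex constraints, and for non-concave quartics (Section 2.3).
- **Does the local–global equivalence survive constraints?** For quadratic games on polyhedra that are concave in $y$, it does, in the form given in Theorems 3.1 and 3.2.
- **Can a plain gradient iteration reach degenerate solutions?** ZPY proved stability at strict local minimax points. Theorem 4.1 shows that their matrix condition is exactly the stability criterion of a look-ahead iteration, even on quadratic games with singular Hessian.

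| Statement | ZPY | This paper |
|---|---|---|
| Exact optimality condition | unconstrained quadratic, or invertible $\partial_{yy}^2f$ | analytic and concave in $y$, or cubic in $y$ (Theorem 2.4) |
| Local versus global minimax | unconstrained quadratic | quadratic on polyhedra, concave in $y$ (Theorems 3.1, 3.2) |
| Stability | strict local minimax points | also all quadratic games with a minimax point (Theorem 4.1) |

The longer proofs are in the appendices.

**Notation.** We write $z=(x,y)\in X\times Y\subseteq\mathbb R^n\times\mathbb R^m$ and use Euclidean norms. The normal cone of a convex set $Y$ at $y$ is $N_Y(y)$, the polar of a cone $K$ is $K^\circ$, and $B^\dagger$ is the pseudo-inverse. For convex $X$ and $Y$, a point is *stationary* if $-\partial_xf\in N_X(x)$ and $\partial_yf\in N_Y(y)$.

## 2 Local optimal points

### 2.1 Definitions of local optimality

Fix $z^*=(x^*,y^*)\in X\times Y$. The global and local envelopes are
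$$\bar f(x)=\sup_{y\in Y}f(x,y),\qquad \bar f_\epsilon(x)=\max_{y\in Y,\ \|y-y^*\|\le\epsilon}f(x,y).$$
The point $z^*$ is *global minimax* if $f(z^*)=\bar f(x^*)=\min_X\bar f$.

**Definition 2.1 (local minimax; Jin et al., 2020; ZPY, Proposition 3.6).** The point $z^*$ is *local minimax* if $y^*$ locally maximizes $f(x^*,\cdot)$ on $Y$, and $x^*$ locally minimizes $\bar f_\epsilon$ on $X$ for all small $\epsilon>0$.

Define the *deficit* and the *response radius* by
$$\Delta(z)=f(z^*)-f(z),\qquad h(x)=\inf\{\|y-y^*\|:y\in Y,\ \Delta(x,y)\le0\}\in[0,\infty].$$
Given the first requirement of Definition 2.1, the second says that $h(x)\to0$ as $x\to x^*$. A local minimax point is *calm* (Ma et al., 2023) if $h(x)=O(\|x-x^*\|)$.

### 2.2 Necessary and sufficient conditions

**Assumption 2.2 (two classes of games).** The set $X$ is arbitrary, $Y$ is a polyhedron, and one of the following holds.

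- **(A)** There is a ball around $y^*$ on whose intersection with $Y$ the function $f(x,\cdot)$ is concave for all $x\in X$ near $x^*$. Moreover, either $f$ is real analytic near $z^*$, or the functions $f(x,\cdot)$ are polynomials of bounded degree.
- **(B)** The point $y^*$ is interior to $Y$, and each $f(x,\cdot)$ is a polynomial of degree at most three.

In the polynomial cases the coefficients may depend on $x$ in any way. Define the *slope* of the max-player by
$$s(z)=\operatorname{dist}\big(\partial_yf(z),N_Y(y)\big).$$
At interior points it equals $\|\partial_yf(z)\|$.

**Definition 2.3 (trap).** Let $\ell>0$. In case (A), a point $z\in X\times Y$ is an *$\ell$-trap* if
$$\ell\, s(z)\le\Delta(z).\tag{2.1}$$
In case (B) we also require
$$M:=\ell^{-2}\Delta(z)I-\partial^2_{yy}f(z)\succeq0,\tag{2.2}$$
and, for some orthonormal eigenbasis $e_1,\dots,e_m$ of $M$ with eigenvalues $\lambda_1\le\dots\le\lambda_m$,
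$$\ell\,\big|\partial^3_{yyy}f(z)[e_i,e_j,e_k]\big|\le\sqrt{\lambda_j\lambda_k}\qquad(i\le j\le k).\tag{2.3}$$
The *trap radius* $\tau(z)$ is the supremum of such $\ell$, or $0$ if there is none.

Thus $\tau=\Delta/s$ in case (A) when $\Delta>0$. In both cases $\tau(z)$ is computed from the value and the $y$-derivatives of $f$ at the single point $z$. No inner maximization is involved.

**Theorem 2.4 (necessary and sufficient condition, local minimax).** *Let Assumption 2.2 hold. All limits and bounds on $\tau(z)$ below are taken as $z\to z^*$ through points of $X\times Y$ with $f(z)<f(z^*)$.*

1. *The point $z^*$ is local minimax iff $\tau(z^*)>0$ and $\tau(z)\to0$.*
2. *Let $\theta>0$. A local minimax point satisfies $h(x)=O(\|x-x^*\|^\theta)$ iff*
$$\tau(z)=O(\|x-x^*\|^\theta+\|y-y^*\|).$$
*In particular, it is calm iff $\tau(z)=O(\|z-z^*\|)$.*

Sufficiency is the harder direction. A small trap radius lets the max-player halve the deficit with a short move, but repeated halving need not bring it to zero. We exclude this by adapting the recession argument used for Frank–Wolfe type attainment theorems (Blum and Oettli, 1972; Belousov and Klatte, 2002) to shrinking balls, uniformly in $x$.

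Under an error bound, the test reduces to ordinary minimization on the *ridge* $\mathcal R=\{z:s(z)=0\}$.

**Corollary 2.5 (minimization on the ridge).** *Let $z^*$ be a stationary point of an unconstrained analytic game that is concave in $y$ near $z^*$. Suppose $\operatorname{dist}(z,\mathcal R)=O(s(z))$ near $z^*$, as holds when the Jacobian of $\partial_yf$ has constant rank. Then $z^*$ is local minimax iff it locally minimizes $f$ on $\mathcal R$, and in that case it is calm.*

*Proof.* A ridge point with $\Delta>0$ has $\tau=\infty$, which gives necessity. Conversely, let $\bar z\in\mathcal R$ be nearest to $z$. Since $\nabla f(z^*)=0$,
$$\Delta(z)\le f(\bar z)-f(z)=O\big(\|z-z^*\|\,s(z)\big).$$
Now apply Theorem 2.4. ∎

When $\partial_{yy}^2f\prec0$, this is the analytic case of Theorem 3.4 of ZPY.

**Example 2.6 (the ridge alone is not enough).** Take $f=x^3y$ at $(0,1)$, which is Example 3.11 of ZPY. The payoff is constant on the ridge $\{x=0\}$. For $x<0$, however, $\tau(x,y)=y\to1$, so the point is not local minimax.

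**Example 2.7 (third derivatives are needed).** For $f=x^2y^3-x^4$ the origin is local minimax, with $h(x)=|x|^{2/3}$. At $(x,0)$, conditions (2.1) and (2.2) hold for every $\ell$. Condition (2.3) gives $\tau(x,0)=(x^2/6)^{1/3}$ for $x\neq0$, which is the correct order.

### 2.3 Necessity of the assumptions

In each example below the origin passes the test in Theorem 2.4(1). Yet $f(x,y)<0=f(0,0)$ for all $x\ne0$ and $y\in Y$, so the origin is not local minimax.

**Example 2.8 (smooth but not analytic).** Let $f(x,y)=-\exp(-1/x^2-y/x)$, with $f(0,y)=0$. This function is $C^\infty$ and concave in $y$, and $\tau(x,y)=|x|$ for $x\neq0$.

**Example 2.9 (convex but not polyhedral).** Let $Y=\{y\in\mathbb R^3:y_1,y_2\ge0,\ y_1y_2\ge y_3^2\}$ and $f=-e^2-x^2y_1$, where $e=y_3-x$. Every tangent vector $v$ to $Y$ satisfies $\partial_yf^\top v\le s\|v\|$.

The choice $v=(-y_1,y_2,0)$ gives $x^2y_1\le\|y\|s$. If $e\ne0$, the choice $v=(t^2,1,-t\operatorname{sgn}e)$ with $t=\min\{1,|e|/x^2\}$ gives $|e|t\le2s$. Hence $\tau\le\|y\|+2\max\{|e|,x^2\}\to0$.

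**Example 2.10 (degree four).** Let $Y=\mathbb R^2$ and $f=-e^2-x^2y_1^2$, where $e=y_1y_2-x$. We use the test of case (B). Suppose points with $\Delta>0$ tend to the origin and satisfy (2.1) and (2.2) with $\ell$ bounded below. Then
$$2x^2y_1^2=y_1\partial_{y_1}\Delta-y_2\partial_{y_2}\Delta=o(\Delta),$$
so $\Delta\sim e^2$. From $\partial_{y_2}\Delta=2ey_1=O(e^2)$ we get $y_1=O(e)$ and $x\sim-e$. From $\partial_{y_1}\Delta=O(e^2)$ we then get $y_2=O(e)$. Thus $\partial^2_{yy}\Delta$ has diagonal entries $O(e^2)$ and off-diagonal entries $2e+O(e^2)$. Its eigenvalue $-2|e|+O(e^2)$ contradicts (2.2). Hence $\tau\to0$.

## 3 Constrained quadratic games: A case study

Let $X$ and $Y$ be non-empty polyhedra, and let
$$q(x,y)=a^\top x+b^\top y+Q(x,y),\qquad Q(x,y)=\tfrac12x^\top Ax+x^\top Cy+\tfrac12y^\top By,$$
with $A,B$ symmetric. At $z^*$, let $T_X,T_Y$ be the tangent cones, and define the critical cones
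$$K_X=T_X\cap\partial_xq(z^*)^\perp,\qquad K_Y=T_Y\cap\partial_yq(z^*)^\perp.$$

**Theorem 3.1 (local and global minimax points on polyhedra).** *If $B\preceq0$, the following are equivalent.*

1. *$z^*$ is local minimax.*
2. *$z^*$ is stationary, and $x^*$ locally minimizes the global envelope $\bar q$ on $X$.*
3. *$z^*$ is stationary, and the origin is a global minimax point of $Q$ on $K_X\times K_Y$. That is, $\sup_{v\in K_Y}Q(u,v)\ge0$ for all $u\in K_X$.*
4. *$z^*$ is calm local minimax.*

Without constraints, $B\preceq0$ is necessary anyway. Put $L=C(I-BB^\dagger)$ and $S=A-CB^\dagger C^\top$. The supremum in item 3 then equals $\frac12u^\top Su$ if $L^\top u=0$, and $+\infty$ otherwise. So a stationary point is local minimax iff
$$B\preceq0\qquad\text{and}\qquad u^\top Su\ge0\ \text{ for all }u\in\ker L^\top.\tag{3.1}$$
This is the condition in Theorem 4.1 of ZPY.

The link between items 2 and 3 is in the spirit of the exact second-order conditions for quadratic and piecewise linear-quadratic programs (Contesse, 1980; Cui et al., 2020). Theorem 2.4 supplies the step to item 4.

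**Theorem 3.2 (existence of local minimax points).** *Let $B\preceq0$. If $x^*$ locally minimizes $\bar q$ on $X$ and $\bar q(x^*)<\infty$, then $(x^*,y^*)$ is local minimax for some $y^*$. Hence, if a global minimax point exists, some global minimax point is local minimax. This always applies when $X$ and $Y$ are bounded.*

**Example 3.3 (concavity is needed in Theorem 3.1).** For $q=-x^2+xy+y^2-y$ on $[0,1]^2$ we have $\bar q(x)=x-x^2$, so the origin is stationary and global minimax. But $\bar q_\epsilon(x)=-x^2$ for small $x$ and $\epsilon$.

**Example 3.4 (existence fails in degree three).** On $[-1,1]^2\times[-2,2]^2$, let
$$f=-\|x\|^2+y_1(x_1^2-x_2^2)+2y_2x_1x_2.$$
Since $f$ is linear in $y$, the first component of a local minimax point must locally minimize $\bar f$. This envelope is homogeneous of degree two and at least $\|x\|^2$, which forces $x^*=0$. For any $y^*$, the quadratic form $f(\cdot,y^*)$ has trace $-2$, so $f(u,y^*)\le-1$ for some unit vector $u$. Then $\bar f_\epsilon(tu)\le(\epsilon-1)t^2$. No local minimax point exists.

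## 4 Stability of gradient algorithms near degenerate points

In this section $f\in C^2$ is unconstrained and $z^*$ is stationary. We write its Hessian as
$$H=\begin{bmatrix}A&C\\C^\top&B\end{bmatrix}.$$
Theorem 5.8 of ZPY proves stability of extra-gradient (EG) and optimistic gradient descent (OGD) when $B\prec0$ and $S\succ0$. Chae et al. (2024) allow singular $B$ under an invertible $H$ and an additional spectral condition. Kim and Kim (2024) enlarge this class through alternating updates.

Two recent methods also test payoff values. Hu and Simchi-Levi (2026) reach calm points with invertible $H$. Chen et al. (2026) reach, by a grid search, the local minimax points that are isolated among stationary points. These two methods can reject non-minimax points that the Hessian does not detect. Our aim is different: an exact linear stability criterion that permits non-isolated solutions.

Consider the iteration in which only the min-player looks ahead:
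$$x_{t+1}=x_t-\alpha_1\partial_xf\big(x_t,\ y_t+\rho\,\partial_yf(z_t)\big),\qquad y_{t+1}=y_t+\alpha_2\partial_yf(z_t).\tag{4.1}$$
The iteration itself is not new. It is a one-sided form of policy prediction (Zhang and Lesser, 2010), and for $f$ affine in $y$ it is the augmented Lagrangian gradient method of Arrow and Solow (1958).

Put $\eta=\alpha_1/\alpha_2$. We call $z^*$ *clean* if the nearby stationary points form a $C^1$ manifold of dimension $\dim\ker H$. This holds in every quadratic game, and whenever $H$ is invertible.

**Theorem 4.1 (exact stability criterion).**

1. *Suppose (3.1) holds and $z^*$ is clean. Take $\rho$ large enough, then $\eta>0$ small enough, then $\alpha_2>0$ small enough. Then $z^*$ is Lyapunov stable for (4.1), and every orbit starting near $z^*$ converges linearly to a stationary point. If $H$ is invertible, the limit is $z^*$ and any $\eta>0$ is allowed.*
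2. *Suppose (3.1) fails. For every $\rho\ge0$, all small enough $\eta>0$ and every $\alpha_2>0$, the Jacobian of (4.1) at $z^*$ has spectral radius greater than one.*

**Corollary 4.2 (stability equals optimality).** *Choose the parameters in the order given in Theorem 4.1(1).*

1. *If an unconstrained quadratic game has a global minimax point, then (4.1) converges linearly from every start to a point that is both local and global minimax. Otherwise it fails to converge from almost every start.*
2. *If $f$ is concave in $y$ near $z^*$ and $H$ is invertible, then $z^*$ is exponentially stable for (4.1) iff it is local minimax.*

A change of algorithm is unavoidable. To see this, we add one coordinate to the game in Proposition 5.9 of ZPY.

**Example 4.3 (EG and OGD fail for all hyper-parameters).** Let $q=-x^2+xy_1-y_2^2/2$. The origin is the only stationary point and satisfies (3.1). The Jacobian of $(-\alpha_1\partial_xq,\alpha_2\partial_yq)$ has the eigenvalue $-\alpha_2$ and the two roots of $\lambda^2-2\alpha_1\lambda+\alpha_1\alpha_2$. We apply Theorem 5.2 of ZPY.

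- Exponential stability of EG, for any $\beta>0$, requires $\operatorname{Re}(\lambda+\lambda^2)<0$ for each eigenvalue. The first eigenvalue forces $\alpha_2<1$. Summing over the other two forces $\alpha_2>1+2\alpha_1$.
- Exponential stability of OGD, for any $k>1$, requires $|\lambda|<1$ and $\operatorname{Re}\lambda<|\lambda|^2$. Again $\alpha_2<1$. The two roots must be non-real, and then $\alpha_1<\alpha_1\alpha_2$.

Both cases are contradictory. In contrast, (4.1) converges for any $\rho>2$ and small $\alpha_1=\alpha_2$.

## 5 Conclusion

Exact conditions for local minimax points extend well beyond unconstrained quadratic games. In the two classes studied here, the trap radius decides both optimality and the response rate. For quadratic games, it yields the local–global equivalence under polyhedral constraints, while condition (3.1) is an exact criterion for the convergence of a constant-step iteration. General non-concave games of degree four or more are not covered, and Example 2.10 shows that they need a different test.

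## Appendix A. Proofs in Section 2

Translate so that $z^*=0$ and $f(z^*)=0$. Write $Y_r=\{y\in Y:\|y\|\le r\}$ and $P=\Delta(x,\cdot)$. Fix $\bar r>0$ so small that, for $\|x\|\le\bar r$, the function $P$ is convex on $Y_{3\bar r}$ in case (A), and $Y_{3\bar r}$ is a full ball inside the interior of $Y$ in case (B). Throughout, $x\in X$ and $\|x\|\le\bar r$.

**Lemma A.1 (slope along a segment).** *After decreasing $\bar r$, there is $\kappa\ge1$, independent of $x$, with the following property. If $r\le\bar r$, $P>0$ on $Y_{3r}$, and $y,y'\in Y_r$ satisfy $P(y')\le P(y)$, then*
$$|\nabla P(y)^\top(y'-y)|\le\kappa P(y).$$

*Proof.* Let $\varphi(t)=P(y+t(y'-y))$. We must bound $|\varphi'(0)|$ by a multiple of $\varphi(0)$.

In case (B), $\varphi$ is a cubic that is positive on $[-1,2]$. Every cubic satisfies
$$\varphi(-1)+16\varphi(\tfrac12)+\varphi(2)=9\varphi(0)+9\varphi(1),$$
$$6\varphi'(0)=-2\varphi(-1)-3\varphi(0)+6\varphi(1)-\varphi(2).$$
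The first identity gives $\varphi(-1)+\varphi(2)\le18\varphi(0)$. The second then gives $|\varphi'(0)|\le7\varphi(0)$.

In case (A), convexity gives $0<\varphi\le\varphi(0)$ on $[0,1]$. So it suffices to prove
$$|\varphi'(0)|\le\kappa\max_{[0,1]}|\varphi|.\tag{A.1}$$
For polynomials of bounded degree this is Markov's inequality. For analytic $f$ we use the known Noetherian argument for Bernstein inequalities in analytic families (see Françoise and Yomdin, 1997).

Put $w=(x,y,y')$ and $F_t(w)=\Delta(x,y+t(y'-y))$. Let $\mathcal O$ be the Noetherian local ring of convergent power series in $w$, with maximal ideal $\mathfrak m$. The ideal $\mathcal I$ generated by $\{F_t:t\in[0,1]\}$ is generated by finitely many $F_{t_i}$.

Modulo $\mathfrak m^j$, the map $t\mapsto F_t$ is a polynomial curve in the image of $\mathcal I$, which is a finite-dimensional linear space. Its derivative lies in the same space. Hence
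$$\partial_tF_t|_{t=0}\in\bigcap_j(\mathcal I+\mathfrak m^j)=\mathcal I$$
by Krull's intersection theorem. Thus $\varphi'(0)=\sum_ia_i(w)\varphi(t_i)$ for small $w$, with analytic coefficients $a_i$. This proves (A.1). ∎

**Lemma A.2 (traps and positivity).** *Let $c=1/(3m^{3/2})$, $y\in Y_{\bar r}$ and $z=(x,y)$.*

1. *If $z$ is an $\ell$-trap, then $P(y')\ge P(y)/2$ for all $y'\in Y_{3\bar r}$ with $\|y'-y\|\le c\ell$.*
2. *If $0<\delta\le\bar r$, $\delta s(z)\le\Delta(z)$, and $P\ge0$ at all points of $Y$ within distance $\delta$ of $y$, then $z$ is a $(\delta/5)$-trap.*

*Proof.* In case (A), part 2 is immediate. Part 1 follows from the convexity bound $P(y')\ge P(y)-s(z)\|y'-y\|$.

In case (B), let $g$, $B_z$ and $T$ be the first three $y$-derivatives of $f$ at $z$. Write $T[v]=T[v,v,v]$, $T_{ijk}=T[e_i,e_j,e_k]$ and $\Delta=\Delta(z)$. Then
$$P(y+v)=\Delta-g^\top v-\tfrac12v^\top B_zv-\tfrac16T[v].$$

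*Part 1.* In the eigenbasis, (2.3) and the Cauchy–Schwarz inequality give
$$|T[v]|\le\frac3\ell\Big(\sum_i|v_i|\Big)\Big(\sum_i\sqrt{\lambda_i}\,|v_i|\Big)^2\le\frac{3m^{3/2}}\ell\|v\|\,v^\top Mv.$$
For $\|v\|\le c\ell$ we obtain
$$P(y+v)\ge(1-c-c^2/2)\Delta+\tfrac13v^\top Mv\ge\Delta/2.$$

*Part 2.* Define $M$ by (2.2) with $\ell=\delta/5$. For $\|v\|=\delta$, the inequalities $P(y\pm v)\ge0$ and $|g^\top v|\le\Delta$ give
$$\tfrac16|T[v]|\le2\Delta-\tfrac12v^\top B_zv\le\tfrac12v^\top Mv.$$
So $M\succeq0$, and by homogeneity $|T[v]|\le(3/\delta)\|v\|\,v^\top Mv$ for all $v$.

Fix $i\le j\le k$ and $\gamma\in(0,1]$. Let $v=\sigma_1e_i+\sigma_2e_j+\gamma\sigma_3e_k$, with independent uniform signs. Then $\|v\|\le3$, and
$$6\gamma|T_{ijk}|=\big|\mathbb E\,\sigma_1\sigma_2\sigma_3T[v]\big|\le\frac9\delta\,\mathbb E\,v^\top Mv\le\frac9\delta(2\lambda_j+\gamma^2\lambda_k).$$
Take $\gamma=\sqrt{\lambda_j/\lambda_k}$ if $\lambda_j>0$, and let $\gamma\to0$ otherwise. In both cases $|T_{ijk}|\le\frac{9}{2\delta}\sqrt{\lambda_j\lambda_k}$, which implies (2.3). ∎

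**Lemma A.3 (finding a trap).** *There are an integer $\nu$ and a constant $c_1>0$, independent of $x$, with the following property. Let $r_0\le\bar r$ and $0<r_{j+1}\le r_j/2$ for $0\le j<\nu$. If $h(x)>3r_0$, then there are $j<\nu$ and $y\in Y_{r_{j+1}}$ with*
$$\Delta(x,y)>0\qquad\text{and}\qquad\tau(x,y)\ge c_1r_j.$$

*Proof.* Let $Y$ be defined by $p$ linear inequalities. Cover the unit sphere of $\mathbb R^m$ by $\nu_0$ sets of diameter at most $1/2$, and put $\nu=2^p\nu_0+1$.

Since $h(x)>3r_0$, we have $P>0$ on $Y_{3r_0}$. It suffices to find $j<\nu$ and $y\in Y_{r_{j+1}}$ with
$$s(x,y)\le4\kappa P(y)/r_j.\tag{A.2}$$
Indeed, Lemma A.2(2) with $\delta=r_j/(4\kappa)$ then gives the claim with $c_1=1/(20\kappa)$.

For $1\le l\le\nu$, let $y_l$ minimize $P$ on $Y_{r_l}$. The point $0\in Y$ is interior to the ball, so the optimality condition reads
$$-\nabla P(y_l)=\mu_ly_l+n_l,\qquad\mu_l\ge0,\quad n_l\in N_Y(y_l),$$
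with $\mu_l=0$ unless $\|y_l\|=r_l$. In particular, $s(x,y_l)\le\mu_lr_l$. If some $\mu_l$ vanishes, (A.2) holds with $y=y_l$ and $j=l-1$.

Otherwise $\|y_l\|=r_l$ for all $l$. By the pigeonhole principle there are $j<l$ such that $y_j$ and $y_l$ have the same active constraints, and their directions lie in the same set of the cover. The first property gives $n_l^\top(y_j-y_l)=0$. The second gives
$$y_l^\top(y_j-y_l)\ge\tfrac34r_lr_j-r_l^2\ge\tfrac14r_lr_j.$$
Since $P(y_j)\le P(y_l)$, Lemma A.1 yields
$$\tfrac14\mu_lr_lr_j\le-\nabla P(y_l)^\top(y_j-y_l)\le\kappa P(y_l).$$
This is (A.2) with $y=y_l$. ∎

**Proof of Theorem 2.4.** Lemma A.2 at $z=0$ shows that $\tau(0)>0$ iff $0$ locally maximizes $f(0,\cdot)$. Here we use that a local maximizer has zero slope. It remains to compare $h$ with $\tau$.

*Necessity.* Let $z$ be near $0$, with $\Delta(z)>0$ and $h(x)\le\bar r$. Choose $y'\in Y$ with $\|y'\|=h(x)$ and $P(y')\le0$. If $z$ is an $\ell$-trap, Lemma A.2(1) forces $c\ell<\|y'-y\|$. Thus
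$$c\,\tau(z)\le h(x)+\|y\|,$$
which proves necessity in both parts.

*Sufficiency in part 1.* Fix $r_0\in(0,\bar r]$. Successively choose $r_{j+1}\in(0,r_j/2]$ so small that $\tau(x,y)<c_1r_j$ whenever $\Delta(x,y)>0$ and $\|x\|,\|y\|\le r_{j+1}$. For $\|x\|\le r_\nu$ the conclusion of Lemma A.3 is impossible, so $h(x)\le3r_0$. Since $r_0$ was arbitrary, $h(x)\to0$.

*Sufficiency in part 2.* Suppose $\tau(z)\le\kappa_1(\|x\|^\theta+\|y\|)$ at all points near $0$ with $\Delta>0$. Put $\Lambda=\max\{2,3\kappa_1/c_1\}$. For small $x\ne0$, let $r_j=\Lambda^{\nu-j}\|x\|^\theta$. Every $y\in Y_{r_{j+1}}$ with $\Delta(x,y)>0$ satisfies
$$\tau(x,y)\le2\kappa_1r_{j+1}<c_1r_j.$$
Lemma A.3 gives $h(x)\le3\Lambda^\nu\|x\|^\theta$. ∎

## Appendix B. Proofs in Section 3

We use two classical facts. A quadratic function that is bounded above on a non-empty polyhedron attains its supremum (Frank and Wolfe, 1956). The distance to a non-empty polyhedron is at most a constant times the violation of its defining inequalities (Hoffman, 1952).

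**Proof of Theorem 3.1.** Translate so that $z^*=0$ and $q(0)=0$. Then $a$ and $b$ are the partial gradients at $z^*$. Near $0$, the sets $X,Y$ agree with $T_X,T_Y$. Stationarity means $-a\in T_X^\circ$ and $b\in T_Y^\circ$.

*1 ⇒ 2.* Local minimax points are stationary (ZPY, Theorem 3.12). By concavity, $\bar q(0)=0$. For small $\epsilon$ and $x$ near $0$, we have $\bar q(x)\ge\bar q_\epsilon(x)\ge0$.

*2 ⇒ 3.* Suppose the supremum is negative for some $u\in K_X$, and let $v$ attain it. Then $w=C^\top u+Bv$ is orthogonal to $v$ and lies in $K_Y^\circ=T_Y^\circ-\mathbb R_+b$. For small $t>0$, the vector $b+tw$ therefore lies in $T_Y^\circ$ and is orthogonal to $v$. By concavity, $tv$ maximizes $q(tu,\cdot)$ on $T_Y\supseteq Y$. Hence $\bar q(tu)\le t^2Q(u,v)<0=\bar q(0)$, contradicting item 2.

*3 ⇒ 4.* We have $s(0)=0$. By Theorem 2.4, it suffices to prove $-q(z)\le O(\|z\|)\,s(z)$ for $z\in X\times Y$ near $0$. Let $F$ be the face of $T_Y$ whose relative interior contains $y$, and let $N_F$ be the normal cone there. There are finitely many faces, so we may fix $F$.

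If $b^\top y\ne0$, then $b\notin N_F$, because $N_F\perp y$. Thus $s(z)$ is bounded below near $0$, and the estimate follows from $q(z)=O(\|z\|)$.

If $b^\top y=0$, then $F\subseteq K_Y$ and $b\in N_F$. So the polyhedron
$$\mathcal R_F=\{(u,v)\in K_X\times F:\ b+C^\top u+Bv\in N_F\}$$
contains $0$. At each of its points, $v$ maximizes $q(u,\cdot)$ on $T_Y$, and hence maximizes $Q(u,\cdot)$ on $K_Y$. Item 3 gives $Q\ge0$ on $\mathcal R_F$.

Let $\bar z$ be the projection of $z$ onto $\mathcal R_F$. Then $\|\bar z\|\le\|z\|$, and Hoffman's bound gives $\|z-\bar z\|=O(a^\top x+s(z))$. Since $a^\top x\ge0$, for small $z$ we obtain
$$q(z)\ge a^\top x+Q(z)-Q(\bar z)\ge a^\top x-O(\|z\|)\big(a^\top x+s(z)\big)\ge-O(\|z\|)\,s(z).$$

*4 ⇒ 1* holds by definition. ∎

**Proof of Theorem 3.2.** The function $\psi(w)=\sup_{y\in Y}(w^\top y+\frac12y^\top By)$ is convex and piecewise linear-quadratic. Where it is finite, its subdifferential is the non-empty polyhedron of maximizers, and its directional derivative is the support function of that polyhedron (Rockafellar and Wets, 1998, 8.30, 10.21 and 11.18).

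Let $Y^*=\arg\max_Yq(x^*,\cdot)$. For every $u$ in the tangent cone $T_X$ at $x^*$,
$$0\le\bar q'(x^*;u)=\sup_{y\in Y^*}\partial_xq(x^*,y)^\top u.$$
If the polyhedra $\{\partial_xq(x^*,y):y\in Y^*\}$ and $-T_X^\circ$ were disjoint, strong separation would give $u\in T_X$ violating this inequality. So $(x^*,y^*)$ is stationary for some $y^*\in Y^*$, and Theorem 3.1 applies. ∎

## Appendix C. Proofs in Section 4

**Proof of Theorem 4.1.** The update map $\Phi$ of (4.1) is $C^1$, with Jacobian $I+\alpha_2J$ at $z^*$, where
$$J=-RH,\qquad R=\begin{bmatrix}\eta I&\eta\rho C\\0&-I\end{bmatrix},\qquad R^{-1}=\begin{bmatrix}I/\eta&\rho C\\0&-I\end{bmatrix}.$$
In particular, $\ker J=\ker H$. By a Schur complement, a number $\lambda$ outside the spectrum of $B$ is an eigenvalue of $J$ iff
$$G(\lambda)=\frac\lambda\eta I+A+(1+\rho\lambda)\,C(\lambda I-B)^{-1}C^\top$$
is singular.

When $B\preceq0$, let $-b_i<0$ be its non-zero eigenvalues, with orthonormal eigenvectors $v_i$. Then
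$$G(\lambda)=\frac\lambda\eta I+\lambda D(\lambda)+S+\Big(\rho+\frac1\lambda\Big)LL^\top,\qquad D(\lambda)=\sum_i\frac{\rho-1/b_i}{\lambda+b_i}\,Cv_iv_i^\top C^\top.\tag{C.1}$$

*Part 2.* As $\eta\to0$, the spectrum of $J$ tends to that of $B$ together with $0$. If $B\not\preceq0$, then $J$ has an eigenvalue with positive real part for small $\eta$.

Otherwise there is $u\in\ker L^\top$ with $u^\top Su<0$. For real $\lambda>0$, the matrix $G(\lambda)$ is symmetric. By (C.1), $u^\top G(\lambda)u<0$ for small $\lambda$, while $G(\lambda)\succ0$ for large $\lambda$. So $G(\lambda)$ is singular for some $\lambda>0$. In both cases $J$ has an eigenvalue with $|1+\alpha_2\lambda|>1$.

*Part 1, Step 1: the non-zero eigenvalues of $J$ have negative real part.* By (3.1),
$$V=\{u\in\ker L^\top:u^\top Su=0\}$$
is a subspace, and $SV\subseteq(\ker L^\top)^\perp=\operatorname{range}L$. Let the columns of $U_0$ and $U_1$ be orthonormal bases of $V$ and $V^\perp$. Write $SU_0=LW$ and $L_1=U_1^\top L$.

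The form $S$ is positive definite on $V^\perp\cap\ker L^\top$. By Finsler's lemma,
$$K:=U_1^\top(S+\rho LL^\top)U_1\succ0$$
for all large $\rho$. Fix such a $\rho$ with $\rho\ge1/b_i$ for all $i$.

Let $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$. On this set, $D(\lambda)$, $\lambda D(\lambda)$ and $(D(\lambda)-D(0))/\lambda$ are bounded. The Hermitian part of $\lambda D(\lambda)$ is positive semidefinite, because $\operatorname{Re}\frac{\lambda}{\lambda+b_i}\ge0$. In the basis $(U_0,U_1)$,
$$G_{00}=\frac\lambda\eta E(\lambda),\qquad E(\lambda):=I+\eta D_{00}(\lambda),\qquad G_{10}=G_{01}^\top=\lambda D_{10}(\lambda)+L_1W.$$
For small $\eta$, the matrix $E(\lambda)$ has a uniformly bounded inverse, and $E(\lambda)^{-1}-E(0)^{-1}=O(\eta|\lambda|)$. Hence, uniformly in $\lambda$,
$$G_{11}-G_{10}G_{00}^{-1}G_{01}=K+\frac\lambda\eta I+\lambda D_{11}(\lambda)+\frac1\lambda L_1\big(I-\eta WE(0)^{-1}W^\top\big)L_1^\top+O(\eta).$$
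For small $\eta$, the real symmetric matrix in parentheses is positive definite. The Hermitian part of the right side is then at least $K-O(\eta)I\succ0$. So $G(\lambda)$ is invertible. If $V=\{0\}$, there is no block to eliminate, and (C.1) gives this conclusion for every $\eta>0$.

An invertible $H$ forces $V=\{0\}$. Indeed, for $u\in V$ write $Su=Lw$ with $w\in\ker B$. Then $(u,-B^\dagger C^\top u-w)\in\ker H$.

*Step 2: the eigenvalue zero is semisimple.* Let $k=(u,v)\in\ker H\cap\operatorname{range}J$. Then $R^{-1}k\in\operatorname{range}H=(\ker H)^\perp$. Pairing with $(0,v')$ for $v'\in\ker B\cap\ker C$ shows that $v\perp\ker B\cap\ker C$.

On the subspace of $\ker H$ defined by this orthogonality, $u=0$ implies $v=0$. So $\|v\|\le\kappa_2\|u\|$, with $\kappa_2$ depending only on $H$. Pairing with $k$ gives
$$0=\|u\|^2/\eta+\rho\,u^\top Cv-\|v\|^2\ge\big(1/\eta-\rho\|C\|\kappa_2-\kappa_2^2\big)\|u\|^2.$$
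Thus $k=0$ for small $\eta$. If $H$ is invertible, this step is vacuous.

*Step 3: convergence.* We now have $\mathbb R^{n+m}=\ker J\oplus\operatorname{range}J$. For small $\alpha_2$, the map $I+\alpha_2J$ is a strict contraction on $\operatorname{range}J$ in a suitable norm.

The stationary manifold $\mathcal M$ consists of fixed points of $\Phi$ and has tangent space $\ker J$ at $z^*$. By the inverse function theorem, each nearby $z$ has a locally unique decomposition $z=z'+\pi(z)$, with $z'\in\mathcal M$ and $\pi(z)\in\operatorname{range}J$, and $\pi$ is $C^1$. The maps $\pi\circ\Phi$ and $\Phi-\mathrm{id}$ vanish on $\mathcal M$. Therefore, as $z\to z^*$,
$$\pi(\Phi(z))=(I+\alpha_2J)\pi(z)+o(\|\pi(z)\|),\qquad\Phi(z)-z=O(\|\pi(z)\|).$$
While the orbit is near $z^*$, the sequence $\pi(z_t)$ decays geometrically and the total displacement is $O(\|z_0-z^*\|)$. So an orbit starting close enough stays near $z^*$ and converges linearly to a point of $\mathcal M$. ∎

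**Proof of Corollary 4.2.**

*Part 1.* By Theorems 4.1 and 4.4 of ZPY, a global minimax point exists iff a stationary point exists and (3.1) holds. All stationary points are then local and global minimax. Since $\Phi$ is affine, the convergence in Theorem 4.1(1) is global.

If there is no stationary point, then $\Phi$ has no fixed point, so no orbit converges. If there is one and (3.1) fails, Theorem 4.1(2) shows that all orbits starting outside a proper affine subspace are unbounded.

*Part 2.* By Theorem 4.1, it suffices to show that $z^*=0$ is local minimax iff (3.1) holds. Concavity gives $B\preceq0$ and the local maximality of $y^*$.

Suppose $0$ is local minimax. By concavity, $f\ge f(0)$ on the ridge near $0$. Since $H$ is invertible, the ridge is a $C^1$ manifold with tangent space $\{(u,v):C^\top u+Bv=0\}$. For $u\in\ker L^\top$, expand $f$ along a ridge curve with tangent $(u,-B^\dagger C^\top u)$. This gives $u^\top Su\ge0$.

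Conversely, suppose (3.1) holds. Then $V=\{0\}$, so $S+2\rho LL^\top\succ0$ for large $\rho$. The response $y=(\rho L^\top-B^\dagger C^\top)x$ gives
$$f(x,y)-f(0)=\tfrac12x^\top(S+2\rho LL^\top)x+o(\|x\|^2)\ge0$$
for small $x$. Hence $h(x)=O(\|x\|)$. ∎
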